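\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pset}{\mathcal{P}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\title{Large Subsets with Low Dimensional Area Preserving Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Fix integers $2\le d<N$ and let $\Pset$ consist of $n$ points of $\RR^N$. How many of them can be mapped into $\RR^d$ so that all distances and all triangle areas change by at most a constant factor? We show that the answer is governed by the exponent $\alpha=(d-1)/(N-1)$. For every $\beta<\alpha$ and all large $n$, an orthogonal projection achieves this on $\exp((\log n)^\beta)$ points, with a factor depending only on $\beta$ and $N$. For some sets no map, linear or not, achieves it on more than $\exp(O((\log n)^\alpha))$ points. For simplices with $4$ to $d+1$ vertices we prove smaller upper bounds.
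\end{abstract}

\section{Introduction}
Matou\v{s}ek~\cite{Mat90} bounded the distortion of distances that is needed to embed $n$ Euclidean points into a fixed dimension $d$, and Zouzias~\cite{Zou10} extended the bound to volumes. Say that $f:S\to\RR^d$ has \emph{$k$-distortion} at most $D$ if
\[
\vol(T)\le \vol(f(T))\le D^{|T|-1}\vol(T)\qquad\text{for all } T\subset S,\ 2\le |T|\le k,
\]
where $\vol$ denotes the $(|T|-1)$-dimensional volume of the convex hull. For $3\le d\le c\log n$, Zouzias obtains $\lfloor d/2\rfloor$-distortion $O(n^{2/d}\sqrt{\log n\log\log n})$, which is almost the bound for distances alone.

These bounds grow with $n$ because every point has to be embedded. We fix the distortion instead, and ask how many points can be kept. The ambient dimension $N$ must now be bounded, since only $O(D)^d$ vertices of a regular simplex can be kept. For distances, a power of $n$ survives (Section~\ref{sec:distance}). It turns out that areas behave very differently.

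\begin{theorem}\label{thm:main}
Let $2\le d<N$ and $\alpha=(d-1)/(N-1)$.
\begin{enumerate}
\item[(a)] For every $0<\beta<\alpha$ there are $D$ and $n_0$ with the following property. Every set of $n\ge n_0$ points in $\RR^N$ has a subset of at least $\exp((\log n)^\beta)$ points on which a multiple of an orthogonal projection of rank $d$ has $3$-distortion at most $D$.
\item[(b)] For every $D$ there is $C$ such that, for all large $n$, some $n$-point set in $\RR^N$ has no subset of more than $\exp(C(\log n)^\alpha)$ points that admits a map into $\RR^d$ of $3$-distortion at most $D$.
\end{enumerate}
\end{theorem}

The exponent is therefore sharp in the limit of large constant distortion. For maps from space to the plane it equals $1/2$. Part (b) is the case $k=3$ of the next result, in which $\exp_j$ and $\log_{(j)}$ denote $j$-fold iterates.

\begin{theorem}\label{thm:upper}
Let $1\le d<N$ and $2\le k\le d+1$. For all large $n$ there is an $n$-point set in general position in $\RR^N$ such that every subset admitting a map into $\RR^d$ of $k$-distortion at most $D$ has size at most
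\[
\exp_{k-2}\Big(C\,(\log_{(k-2)}n)^{\frac{d-k+2}{N-k+2}}\Big),\qquad C=C(N,D).
\]
\end{theorem}

\textbf{Remark:} We do not prove a matching lower bound for $k\ge4$.

Ramsey-type questions for distances were studied in depth by Bartal, Linial, Mendel and Naor~\cite{BLMN}. We know of no earlier treatment of volume distortion. The best bound we can derive from the literature comes from colouring each triangle by the approximate direction of its plane. The semi-algebraic Ramsey theorem of Conlon, Fox, Pach, Sudakov and Suk~\cite{CFPSS} then gives a monochromatic set of $(\log n)^c$ points. Theorem~\ref{thm:main}(a) gains an exponential over this. Monochromatic sets cannot do so, as the remark at the end of the paper shows.

The exponent has a simple source. Arrange the points as the leaves of a binary tree. A leaf sees about $\log n$ directions, one for each ancestor, and preserving areas amounts to preserving the angles between them. This is a problem about distances, for $\log n$ points, from dimension $N-1$ to dimension $d-1$. For the upper bound this is a form of the Erd\H{o}s--Hajnal stepping-up construction; see~\cite{CFPSS} for a geometric version. For the lower bound we must find such a tree in an arbitrary set, and then reconcile the choices made by different leaves.

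\section{Preliminaries and Technical Lemmas}\label{sec:prelim}
We write $\angle(\cdot,\cdot)\in[0,\pi/2]$ for the angle between two lines through the origin. A nonzero vector stands for the line that it spans. Implied constants may always depend on the dimension.

An \emph{$h$-tree} is a complete binary tree with $2^h$ leaves. Its internal vertices are called \emph{nodes}, and each node has a left and a right \emph{side}. A set of leaves induces a binary tree whose nodes are the lowest common ancestors of its pairs. If this is a $t$-tree, we call it a \emph{subtree of depth $t$}.

\begin{lemma}\label{lem:tree}
Consider an $h$-tree, $h\ge1$.
\begin{enumerate}
\item[(a)] Let $X$ be a nonempty set of leaves. Suppose that a label $\lambda(v,x)\in\{1,\dots,q\}$ is given for each $x\in X$ and each node $v$ above $x$. Then $X$ contains a subtree of depth $\lfloor\log|X|/\log(2hq)\rfloor$ in which $\lambda(v,x)$ depends only on $v$ and on the side of $v$ containing $x$.
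\item[(b)] If the nodes are coloured with $q$ colours, there is a monochromatic subtree of depth at least $h/q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose $|X|\ge2$, and walk down from the root, always to a side with at least as many members of $X$ as the other. The sides left behind contain $|X|-1$ members in total. So some node $v$ has at least $|X|/(2h)$ members on each side. On each side keep the members with the most frequent value of $\lambda(v,\cdot)$, and recurse in both sets.

(b) We show by induction that if $h>\sum_i(t_i-1)$, then for some $i$ there is a subtree of depth $t_i$ and colour $i$. This is trivial if some $t_i$ is zero. Otherwise let the root have colour $i$, lower $t_i$ by one, and apply the hypothesis to both sides. Either one side gives a subtree of another colour, or the root joins two subtrees of colour $i$. Now take all $t_i=\lceil h/q\rceil$.
\end{proof}

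The next lemma organizes a family of balls of arbitrary sizes.

\begin{lemma}\label{lem:chains}
Let $B(y_i,\rho_i)$, $\rho_i>0$, be finitely many closed balls in $\RR^M$, of which at most $Q$ are pairwise disjoint. They can be coloured with $O(\log 2Q)$ colours, and each colour class can be split into \emph{chains}, so that
\begin{enumerate}
\item[(i)] balls of the same colour in different chains are disjoint;
\item[(ii)] each chain has a \emph{centre} $o$ with $\|y_i-o\|\le C_0\rho_i$ for all its balls, where $C_0=12\sqrt M$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the standard one-third trick. For fixed $\tau\in\{0,\frac13,\frac23\}^M$, any two of the cubes $2^j([0,1)^M+z+(-1)^j\tau)$, $j\in\mathbb Z$, $z\in\mathbb Z^M$, are nested or disjoint. Every ball of radius $\rho$ lies in such a cube of side at most $12\rho$, for some $\tau$. Assign one to each ball.

For each $\tau$ the minimal assigned cubes are disjoint, so there are at most $Q$ of them. Colour a ball and its cube by $\tau$ and by $\lfloor\log_2\mu\rfloor$, where $\mu$ is the number of minimal cubes that the cube contains. Two disjoint cubes of one colour cannot lie in a third cube of that colour. Hence the cubes of one colour inside a maximal one are nested. Their balls form a chain, and any point of the smallest cube is a centre.
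\end{proof}

We also need that a finite set has only linearly many essentially different views. This is a variant of the counting behind well-separated pair decompositions~\cite{CK}.

\begin{lemma}\label{lem:views}
Let $\varepsilon>0$ and let $R\subset\RR^M$ be finite and nonempty. Then $\RR^M\setminus R$ can be split into $O_\varepsilon(|R|)$ regions such that $\angle(x-p,x'-p)\le\varepsilon$ whenever $p\in R$ and $x,x'$ lie in the same region.
\end{lemma}
\begin{proof}
Put $R_j=R$ for all sufficiently negative $j$, and let $R_{j+1}$ be a maximal $2^{j+1}$-separated subset of $R_j$. One point $p_0$ lies in every $R_j$; put $R_\infty=\{p_0\}$. A point of $R_j\setminus R_{j+1}$ is said to have level $j$. It has a parent in $R_{j+1}$ at distance at most $2^{j+1}$.

Let $K$ be large. Given $x$, let $j$ be least such that some point $p$ of level $j$ satisfies $\|x-p\|\le K2^j$, and assign $x$ to one such $p$. If there is no such $j$, put $j=\infty$ and assign $x$ to $p_0$.

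Starting from any $p'\in R\setminus R_j$, follow parents until a point $\hat p\in R_j$ is reached. Let $p''$ be the point just before $\hat p$, and let $i<j$ be its level. Levels increase strictly along the way, so $p'$ and $\hat p$ are within $2^{i+1}$ of $p''$. Since $\|x-p''\|>K2^i$, we get $\angle(x-p',x-\hat p)=O(1/K)$. The point $\hat p$ depends only on $p'$ and $j$. It therefore suffices to split the points assigned to $p$ into $O_K(1)$ regions, in each of which the direction to any given point of $R_j$ varies by $O(1/K)$.

For $j=\infty$ use narrow cones at $p_0$. Otherwise the assigned points lie in $B(p,K2^j)$, and $R_j$ is $2^j$-separated. Group those within $2^j/K$ of a point of $R_j$ according to that point and to their direction from it, up to $1/K$. Group the others by a grid with cells of diameter $2^j/K^2$.
\end{proof}

Finally we recall the partition theorem.

\begin{theorem}[Matou\v{s}ek~\cite{Mat92}]\label{thm:partition}
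Let $A\subset\RR^N$ be finite and $2\le r\le|A|/2$. Then $A$ can be partitioned into at least $r/2$ parts of size at least $|A|/(2r)$, each contained in a compact convex polytope with $O(1)$ vertices, so that every affine function has constant sign ($+$, $-$ or $0$) on all but $O(r^{1-1/N})$ of the polytopes.
\end{theorem}
The original statement uses relatively open, possibly unbounded, simplices. Truncating them and shrinking them slightly gives the form above.

\section{Distance Distortion}\label{sec:distance}
The proof of Theorem~\ref{thm:main} needs the corresponding result for distances, with a linear map and a nearly optimal exponent. Related questions on large Lipschitz subsets appear in~\cite{ST,Mat03}. The averaging over projections below is the usual one from Marstrand's projection theorem.

\begin{theorem}\label{thm:dist}
Let $1\le m<M$ and $0<\gamma<m/M$. There are $D_0\ge1$ and $c>0$ with the following property. For every $n$-point set in $\RR^M$ and any four lines through the origin, there are a subset of at least $cn^\gamma$ points and an orthogonal projection $\Pi$ of rank $m$ such that
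\[
\|\Pi w\|\ge\|w\|/D_0
\]
whenever $w$ is a difference of two points of the subset or lies on one of the four lines.
\end{theorem}
\begin{proof}
We choose, in this order, a small $\delta>0$, a small $\eta>0$, a large $q\ge1/\eta$ and a large $D_0\ge q^2$. Implied constants without a subscript depend only on $M$.

Let $\Pi$ be uniformly random, so that $\mathbb P(\|\Pi w\|\le t\|w\|)=O(t^m)$ for $w\ne0$. Say that sets $A,B$ \emph{clash} if $\|\Pi(a-b)\|<\|a-b\|/D_0$ for some $a\in A$, $b\in B$. If $\diam A+\diam B\le\kappa\|a-b\|$ for one such pair, then the triangle inequality gives
\begin{equation}\label{eq:clash}
\mathbb P(A\text{ and }B\text{ clash})=O\big((\kappa+1/D_0)^m\big).
\end{equation}

\emph{Cutting a set into pieces.} Let $Y$ have at least $2q$ points. For $y\in Y$ let $r_y>0$ be the least radius such that $B(y,r_y)$ contains at least $|Y|/q$ points of $Y$. At most $q$ of these balls are pairwise disjoint. Call $2^{\lfloor\log_2r_y\rfloor}$ the \emph{scale} of $y$.

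Apply Lemma~\ref{lem:chains} to the balls $B(y,q^2r_y)$, and refine the colouring by the residue of $\lfloor\log_2r_y\rfloor$ modulo $\lceil4\log_2q\rceil$. There are $O(\log^2q)$ colours, so some class $Y'$ has at least $q^{-\delta}|Y|$ points. Distinct scales in $Y'$ differ by a factor of at least $q^4$. For each scale $\sigma$, cut the points of $Y'$ of that scale into \emph{pieces} by a grid with cells of diameter $\eta\sigma$.

Every piece has fewer than $|Y|/q$ points and lies in a single chain. There are $O_\eta(q)$ pieces of scale $\sigma$. Indeed, pick one point $y$ in each: the balls $B(y,2\sigma)$ have overlap $O_\eta(1)$, and each contains at least $|Y|/q$ points of $Y$.

\emph{Clashes.} Fix a piece $Z$ of scale $\sigma$, and let $\Delta_Z$ count the other pieces of that scale which clash with it. Apart from $O(1)$ exceptions, the $j$th nearest of these pieces is at distance $\Omega(j^{1/M}\eta\sigma)$. Summing \eqref{eq:clash} over $j=O_\eta(q)$ gives
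\begin{equation}\label{eq:degree}
\EE(\Delta_Z+1)=O_\eta(q^{1-m/M}).
\end{equation}
Call $Z$ \emph{blocked} if it clashes with the set of points $y'\in Y'$ of smaller scale. These satisfy $r_{y'}<2\sigma/q^4$. Fix $y\in Z$.
\begin{itemize}
\item The points $y'$ in the chain of $Z$ form a set of diameter $O(\sigma/q^2)$, and $\|y-y'\|\ge r_y-r_{y'}\ge\sigma/2$. They clash with $Z$ with probability $O(\eta)$.
\item The other points $y'$ satisfy $\|y-y'\|\ge q^2\sigma$. A maximal disjoint family of their balls $B(y',r_{y'})$ has at most $q$ members, so they split into at most $q$ sets of diameter at most $\sigma$. They clash with $Z$ with probability $O(q\cdot q^{-2})$.
\end{itemize}
Hence $Z$ is blocked with probability $O(\eta)$.

\emph{Selecting pieces.} Given $\Pi$, toss a fair coin. On heads, order the pieces at random, and keep each unblocked piece that precedes all pieces of its own scale with which it clashes. On tails, keep a single piece, chosen with probability proportional to its size. No two kept pieces clash.

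Let $p_Z$ be the probability, given $\Pi$, that $Z$ is kept. Always $p_Z\ge|Z|/(2|Y|)$, and $p_Z\ge1/(2\Delta_Z+2)$ if $Z$ is not blocked. By \eqref{eq:degree}, Jensen's inequality and $|Y|/|Z|\ge q$,
\begin{equation}\label{eq:cost}
\EE\log\frac1{p_Z}\le\Big(1-\frac mM\Big)\log q+O_\eta(1)+O(\eta)\log\frac{|Y|}{|Z|}
\le\Big(1-\frac mM+\delta\Big)\log\frac{|Y|}{|Z|}.
\end{equation}

\emph{Recursion.} Start with the given set and cut recursively. When a set has fewer than $2q$ points, stop and declare one of its points \emph{terminal}. This does not involve $\Pi$. At each step $\sum_Z|Z|^{1-\delta}\ge(|Y|/q)^{-\delta}|Y'|\ge|Y|^{1-\delta}$, so there are at least $n^{1-\delta}/(2q)$ terminal points.

Run the selection at all steps, with the same $\Pi$ and otherwise independently. A terminal point $y$ survives if all pieces containing it are kept. No two survivors clash. Let $p_y$ be the probability, given $\Pi$, that $y$ survives. Adding \eqref{eq:cost} over the pieces containing $y$ gives $\EE\log(1/p_y)\le(1-m/M+\delta)\log n$.

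For large $D_0$, the requirement on the four lines holds with probability at least $1-\delta$. Since $\log(1/p_y)\ge0$, conditioning on this event increases its expectation by a factor of at most $1/(1-\delta)$. By Jensen's inequality, the conditional expected number of survivors is at least
\[
\frac1{2q}\,n^{1-\delta-(1-m/M+\delta)/(1-\delta)}.
\]
For small $\delta$ this is at least $n^\gamma/(2q)$.
\end{proof}

By the case $k=2$ of Theorem~\ref{thm:upper}, no exponent above $m/M$ is possible.

\section{Proof of Main Theorem}\label{sec:main}
We first prove Theorem~\ref{thm:main}(a). We may assume that no three points are collinear. For a general set, apply the result to a sequence of perturbations, and pass to a subsequence along which the subset is fixed and the projections converge.

Apply Theorem~\ref{thm:dist} in $\RR^N$ with rank one. This replaces $n$ by a fixed power of $n$, and so changes $\log n$ only by a constant factor. Put $M=N-1$ and $m=d-1$. After a rotation, the remaining set $\Pset$ consists of points $a=(t_a,g_a)\in\RR\times\RR^M$ with
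\begin{equation}\label{eq:lip}
\|a-b\|\le L|t_a-t_b|,\qquad L=L(N).
\end{equation}
For distinct points define
\[
y(a,b)=\frac{g_b-g_a}{t_b-t_a},\qquad W(a,b,c)=(t_b-t_c)g_a+(t_c-t_a)g_b+(t_a-t_b)g_c.
\]
The function $W$ is alternating and affine in each argument. It is nonzero on triples of $\Pset$, and $y(a,b)-y(a,c)$ is a nonzero multiple of $W(a,b,c)$. The plane of the triangle $abc$ is thus parallel to the vectors $(1,y(a,b))$ and $(0,W(a,b,c))$.

Let $\Pi$ be an orthogonal projection of rank $m$ in $\RR^M$. Then $(t,g)\mapsto(t,\Pi g)$ is an orthogonal projection of rank $d$, so it increases no length or area. By \eqref{eq:lip}, it multiplies distances in $\Pset$ by at least $1/L$. It multiplies the area of $abc$ by
\begin{equation}\label{eq:area}
\frac{\|(1,\Pi y)\wedge(0,\Pi W)\|}{\|(1,y)\wedge(0,W)\|}\ge\frac{\|\Pi W\|}{L\|W\|}.
\end{equation}
We therefore need a large subset on whose triples $\|\Pi W\|/\|W\|$ is bounded below.

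The first step is to make the direction of $W$ depend only on two nodes of a tree. Geometric partitions are a familiar way of making most tuples of parts homogeneous; see~\cite{FPS}. Here we use parts from different depths of a recursive partition.

\begin{lemma}\label{lem:geometric}
Fix $\varepsilon>0$. If $n=|\Pset|$ is large, there is an $h$-tree with $h=\Omega(\log n/(\log\log n)^2)$ whose leaves are distinct points of $\Pset$, together with a line $\omega(u,v)$ in $\RR^M$ for every node $v$ and every node $u$ above $v$, such that
\[
\angle\big(W(a,a',b),\omega(u,v)\big)\le\varepsilon
\]
whenever $a,a'$ lie on opposite sides of $v$, and $b$ lies on the side of $u$ not containing $v$.
\end{lemma}
\begin{proof}
Fix finitely many linear functionals $\phi$ on $\RR^M$ such that two nonzero vectors on which they all have the same signs make an angle of at most $\varepsilon$. Put $r=\lceil(\log n)^{3N}\rceil$ and $H=\lfloor\log n/\log2r\rfloor$.

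We build a random $H$-tree whose root holds $\Pset$. Each node partitions its set by Theorem~\ref{thm:partition}, and gives each of its two children an independent, uniformly random part, together with its polytope. Each leaf picks a point of its set.

Fix $u$ above $v$. Let $K_1,K_2$ be the polytopes of the children of $v$, and let $K_3$ be that of the child of $u$ on the side not containing $v$. Call $(u,v)$ \emph{bad} if some $\phi\circ W$ has nonconstant sign on $K_1\times K_2\times K_3$.

Since $\phi\circ W$ is affine in each argument, its sign is then nonconstant on the triples of vertices. So it differs on two triples of vertices that agree in two positions. This means that one of the three polytopes carries a nonconstant sign of one of $O_\varepsilon(1)$ affine functions determined by the other two. Given the set held by its parent and the other two polytopes, each $K_i$ is uniformly distributed over the partition of that set. Hence $(u,v)$ is bad with probability $O_\varepsilon(r^{-1/N})$.

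Discard a leaf if two of its ancestors form a bad pair, or if one of them gave the same part to both children. This has probability $O_\varepsilon(H^2r^{-1/N})\le1/2$. So for some outcome $2^{H-1}$ leaves remain, and they carry distinct points. By Lemma~\ref{lem:tree}(a) with $q=1$, they contain a subtree of depth $\Omega(H/\log H)$. It has no bad pair, and we let $\omega(u,v)$ be the direction of any one of the vectors $W(a,a',b)$ in question.
\end{proof}

Write also $\omega(v,u)=\omega(u,v)$. For a leaf $x$ and a node $v$ above it, choose a leaf $b$ on the other side of $v$ and put $y^x_v=y(x,b)$. For each $x$ these are $h$ distinct points of $\RR^M$, and
\begin{equation}\label{eq:realize}
\angle\big(y^x_u-y^x_v,\ \omega(u,v)\big)\le\varepsilon\qquad\text{for all distinct nodes }u,v\text{ above }x.
\end{equation}
Theorem~\ref{thm:dist} now selects many suitable ancestors of each leaf. However, a node is useful only if it is selected by leaves on both of its sides. We arrange this by letting most nodes copy a decision made higher in the tree.

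\begin{lemma}\label{lem:select}
Let $0<\gamma<m/M$, and let $D_0$ be given by Theorem~\ref{thm:dist}. For every sufficiently small $\varepsilon>0$ and all large $h$ the following holds. If an $h$-tree carries lines $\omega(u,v)$ and points $y^x_v$ satisfying \eqref{eq:realize}, then there are a subtree of depth $\Omega_{\varepsilon,\gamma}(h^\gamma/\log^{10}h)$ and an orthogonal projection $\Pi$ of rank $m$ such that $\|\Pi w\|\ge\|w\|/(3D_0)$ for all $w\in\omega(u,v)$ and all nodes $u$ above $v$ of the subtree.
\end{lemma}
\begin{proof}
Put $\eta=\varepsilon^{1/3}$ and $s=\lceil\log^6h\rceil$. Constants in counts and depths may depend on $\varepsilon$ and $\gamma$. Constants in bounds on angles depend only on $M$.

\emph{Step 1: leaders.} Process the nodes from the root down. Suppose that a node $\ell$ above $v$ has been declared a \emph{leader}, and that
\begin{equation}\label{eq:follow}
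\angle\big(\omega(u,v),\omega(u,\ell)\big)\le3\varepsilon
\end{equation}
for all but at most $s$ nodes $u\ne\ell$ above $v$. Then choose one such leader $\ell(v)$, and let $E(v)$ be the set of exceptional nodes $u$. If there is no such $\ell$, declare $v$ a leader. These definitions involve no leaf, and they stay fixed when we pass to subtrees.

We claim that each leaf $x$ has $O(h/\log^5h)$ leaders above it. The argument is the usual packing argument by sampling~\cite{CW}. For two such leaders $\ell,\ell'$, \eqref{eq:realize} gives more than $s$ other nodes $u$ above $x$ with $\angle(y^x_\ell-y^x_u,y^x_{\ell'}-y^x_u)>\varepsilon$. A random sample of $\lceil3h\log h/s\rceil$ of the points $y^x_u$ misses all of these with probability at most $h^{-3}$. So some sample $R$ contains one for every pair $\ell,\ell'$. The points $y^x_\ell\notin R$ then lie in different regions of Lemma~\ref{lem:views}, which proves the claim.

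By Lemma~\ref{lem:tree}(b), there is a subtree of depth at least $h/2$ consisting only of leaders or only of non-leaders. The claim rules out the first case. We pass to this subtree.

\emph{Step 2: four directions.} For a leaf $x$ and a node $v$ above it, put $r^x_v=\|y^x_v-y^x_{\ell(v)}\|>0$. For each $x$ apply Lemma~\ref{lem:chains} to the balls $B(y^x_v,r^x_v/\eta)$. Fix a finite $\eta$-net of lines, and label $(v,x)$ by three items:
\begin{itemize}
\item the colour of the ball;
\item a line $\theta$ of the net within $\eta$ of $y^x_v-y^x_{\ell(v)}$;
\item a line $\psi$ of the net within $\eta$ of $y^x_v-o$, where $o$ is the centre of the chain (any line of the net if $y^x_v=o$).
\end{itemize}
There are $O(\log h)$ labels. Apply Lemma~\ref{lem:tree}(a), colour each node by its left and right labels, and apply Lemma~\ref{lem:tree}(b). We get a subtree $T_1$ of depth $\Omega(h/\log^3h)$ in which the label of $(v,x)$ depends only on whether $x$ is on the left or on the right of $v$. In particular at most four lines $\theta,\psi$ occur.

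\emph{Step 3: copying the leaders.} For each leaf $x$ of $T_1$, consider the points $y^x_\ell$, where $\ell$ runs over the leaders above $x$ in the original tree. Apply Theorem~\ref{thm:dist} to them repeatedly, with the four lines of Step 2, each time removing the subset found. This partitions them into $O(h^{1-\gamma})$ numbered classes. Replace the projection of each class by a member of a fixed finite $1/(2D_0)$-net of projections in the operator norm. Each class then has a projection $\Pi$ with
\begin{equation}\label{eq:good}
\|\Pi w\|\ge\|w\|/(2D_0)
\end{equation}
for all differences $w$ within the class and all $w$ on the four lines.

Let $\lambda(v,x)$ consist of the number and the projection of the class of $y^x_{\ell(v)}$. It takes $O(h^{1-\gamma})$ values. Lemma~\ref{lem:tree}(a) gives a subtree $T_2$ of $T_1$, of depth $\Omega(h/\log^4h)$, in which $\lambda(v,x)$ depends only on $v$ and on the side containing $x$.

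Call a node $v$ of $T_2$ \emph{fresh} if no node $v'$ of $T_2$ above it has $\ell(v')=\ell(v)$. If such a $v'$ exists, then all leaves $x$ below $v$ lie on one side of $v'$, and $\lambda(v,x)=\lambda(v',x)$. So a node that is not fresh has the same label $\lambda(v)$ on both sides. Each leaf has $O(h/\log^5h)$ fresh nodes above it. As in Step 1, we can remove all fresh nodes while keeping half of the depth.

Colour the nodes greedily from the root down with $s+1$ colours, so that $v$ differs from all nodes of $E(v)$. Apply Lemma~\ref{lem:tree}(b) to this colour together with $\lambda(v)$. We get a subtree $T_3$ of depth $\Omega(h^\gamma/\log^{10}h)$ on which $\lambda$ is constant, and in which $u\notin E(v)$ for all nodes $u,v$. Let $\Pi$ be the projection recorded in $\lambda$.

\emph{Step 4: verification.} Let $u$ be above $v$ in $T_3$. Choose a leaf $x$ of $T_3$ on the left of $v$ if $v$ is on the left of $u$, and on the right of $v$ otherwise. Then $(u,x)$ and $(v,x)$ have the same label in Step 2, so their balls have the same colour. We drop the superscript $x$ and distinguish three cases.
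\begin{enumerate}
\item The balls lie in different chains. Then $r_u+r_v<\eta\|y_u-y_v\|$. So $y_{\ell(u)}-y_{\ell(v)}$ is nonzero and makes an angle $O(\eta)$ with $y_u-y_v$. It is a difference within one class, because $\lambda(u)=\lambda(v)$.
\item They lie in one chain, with centre $o$, and $\|y_u-y_v\|>C_0r_v/\eta^2$. Then $\|y_v-o\|\le C_0r_v/\eta<\eta\|y_u-y_v\|$. So $y_u-y_v$ makes an angle $O(\eta)$ with $y_u-o$, and hence with the line $\psi$ of $(u,x)$.
\item They lie in one chain and $\|y_u-y_v\|\le C_0r_v/\eta^2$. Since $u$ is not a leader and $u\notin E(v)$, \eqref{eq:realize} and \eqref{eq:follow} give $\angle(y_u-y_v,y_u-y_{\ell(v)})\le5\varepsilon$. By the law of sines,
\[
\sin\angle(y_u-y_{\ell(v)},\,y_v-y_{\ell(v)})\le5\varepsilon\,\|y_u-y_v\|/r_v\le5C_0\eta.
\]
So $y_u-y_v$ makes an angle $O(\eta)$ with the line $\theta$ of $(v,x)$.
\end{enumerate}
In each case $\omega(u,v)$ makes an angle $O(\eta)$ with a nonzero vector satisfying \eqref{eq:good}. Since $D_0$ does not depend on $\eta$, the lemma follows when $\eta$ is small.
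\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $\gamma$ with $\beta<\gamma<\alpha=m/M$, and choose $\varepsilon\le1/(12D_0)$ small enough for Lemma~\ref{lem:select}. Lemmas~\ref{lem:geometric} and~\ref{lem:select} give a projection $\Pi$ and a subtree of depth $(\log n)^{\gamma-o(1)}$. For large $n$ it has at least $\exp((\log n)^\beta)$ leaves. Any three of them can be named $a,a',b$ as in Lemma~\ref{lem:geometric}, with $u$ and $v$ in the subtree. Hence $\|\Pi W\|\ge\|W\|/(4D_0)$ on every triple. By \eqref{eq:lip} and \eqref{eq:area}, the map $(t,g)\mapsto D\cdot(t,\Pi g)$ with $D=4D_0L$ has $3$-distortion at most $D$ on the leaves.
\end{proof}

It remains to prove Theorem~\ref{thm:upper}, which contains Theorem~\ref{thm:main}(b).

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use induction on $k$. For $k=2$, take a slightly perturbed piece of the integer grid, with distances between $1/2$ and $O(n^{1/N})$. The image of a subset is $1/2$-separated and has diameter $O(Dn^{1/N})$, so it has $O_D(n^{d/N})$ points.

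Let $k\ge3$ and $h=\lceil\log_2n\rceil$. Let $y_1,\dots,y_h\in\RR^{N-1}$ be the set for the parameters $(k-1,d-1,N-1)$, scaled into the unit ball. We write $\asymp$ for equality up to factors depending only on $N$. For points $z_i$ of norm at most $\sqrt N$, the formula for the volume of a cone gives
\begin{equation}\label{eq:cone}
\Big\|\bigwedge_{i\in J}\frac{(1,z_i)}{\|(1,z_i)\|}\Big\|\asymp\vol(\{z_i:i\in J\}),\qquad 2\le|J|\le k-1.
\end{equation}
Take any $n$ of the points
\[
p_x=\sum_{i=1}^hx_i\tau^i(1,y_i),\qquad x\in\{0,1\}^h.
\]
If $x$ and $x'$ first differ in position $i$, the direction of $p_{x'}-p_x$ tends to that of $(1,y_i)$ as $\tau\to0$. The $y_i$ are in general position, so for small $\tau$ we have
\begin{equation}\label{eq:wedge}
\Big\|\bigwedge_{i\in J}\xi_i\Big\|\asymp\vol(\{y_i:i\in J\}),\qquad 2\le|J|\le k-1,
\end{equation}
whenever each $\xi_i$ is the unit vector of a pair that first differs in position $i$. Perturb the points into general position, so slightly that \eqref{eq:wedge} still holds.

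Let $f:S\to\RR^d$ have $k$-distortion at most $D$ on a subset $S$. The binary tree induced by $S$ has a leaf $a$ of depth at least $\log_2|S|$. So there are a set $I$ of at least $\log_2|S|$ positions and points $b_i\in S$, $i\in I$, such that $b_i$ first differs from $a$ in position $i$. Let $\xi_i$ and $\xi_i'$ be the unit vectors of $b_i-a$ and $f(b_i)-f(a)$. We have
\[
\vol(\{a\}\cup\{b_i:i\in J\})=\frac1{|J|!}\prod_{i\in J}\|b_i-a\|\cdot\Big\|\bigwedge_{i\in J}\xi_i\Big\|,
\]
and likewise for the images. Hence $\|\bigwedge_J\xi_i'\|$ and $\|\bigwedge_J\xi_i\|$ agree up to a factor $D^{|J|}$ for $|J|\le k-1$.

For at least $|I|/d$ indices $i$, the coordinate of $\xi_i'$ of largest absolute value is the same one, say the first. For these indices $\xi_i'$ is a multiple of $(1,y_i')$, where $y_i'\in\RR^{d-1}$ and $\|y_i'\|\le\sqrt d$. By \eqref{eq:cone} and \eqref{eq:wedge}, a multiple of the map $y_i\mapsto y_i'$ has $(k-1)$-distortion bounded in terms of $N$ and $D$. The induction hypothesis gives
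\[
\log_2|S|\le|I|\le d\,\exp_{k-3}\Big(C'(\log_{(k-3)}h)^{\frac{d-k+2}{N-k+2}}\Big),
\]
and the theorem follows after enlarging the constant.
\end{proof}

\textbf{Remark:} The projection in Theorem~\ref{thm:main}(a) cannot in general be almost isometric. Let $e_0,e_1$ be an orthonormal basis of $\RR^2$, and consider the $2^h$ points
\[
\sum_{i=1}^hx_i\tau^i\Big(1,\sum_{j<i}\delta^je_{x_j}\Big)\in\RR\times\RR^2,\qquad x\in\{0,1\}^h,
\]
where $\delta$ is small and $\tau$ is much smaller than $\delta^h$. A triangle with two vertices on side $\sigma\in\{0,1\}$ of a node and one on the other side is almost parallel to $\RR\times\RR e_\sigma$. Any set of more than $h+1$ leaves contains triangles of both kinds. The two planes are perpendicular, so every orthogonal projection onto a plane multiplies the area of one of these triangles by less than $3/4$.

\end{document}
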